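# Catching Change-points with an Exactly Minimax Convex Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much accuracy is lost when the number of change-points in a least-squares criterion is replaced by a convex penalty. With the Lasso penalty, the worst-case loss is a power of the sample size $n$. We show that, to first order, nothing has to be lost. For each $\eta>0$ we construct a seminorm, described by $O(n)$ convex constraints, whose least-squares estimator satisfies an oracle inequality with leading constant one and remainder $(1+\eta)\sigma^2K\log(n/K)+O(\sigma^2(K+1))$. The estimator does not use the number $K$ of change-points, and nothing is assumed about their spacing or magnitudes. No estimator, convex or not, has a remainder with constant below one. The same penalty attains the minimax constant in regression with a Gaussian design, and the best threshold for noiseless recovery that a convex penalty can have.

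## 1 Introduction

A signal of length $n$ with $K$ change-points, observed in white noise of variance $\sigma^2$, can be estimated by dynamic programming (DP) with squared error of order $\sigma^2K\log(en/K)$ [2, 15]. Harchaoui and Lévy-Leduc [13] proposed to replace this combinatorial search by a convex problem, the Lasso on the jumps, and to clean its output by a reduced DP. Their estimator was later shown to have the right order of error when the change-points are evenly spread [12]. Without that condition its worst-case risk is at least of order $\sigma^2\sqrt{Kn}/\log^5 n$, however it is tuned [8].

This leaves open whether convexity itself has a statistical price. We prove that it has none, even in the leading constant. We build one convex penalty that is asymptotically minimax, with the exact constant, over signals with an unknown number of arbitrarily placed change-points. The penalty can also be used with indirect observations, where DP is not available, and it remains exactly minimax there.

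The paper is organized as follows. Section 2 defines the penalty and proves the oracle inequality and its consequences. It also shows that the estimator catches the change-points, and that no accurate convex method can avoid returning irrelevant ones. Section 3 explains how the estimator is computed. Section 4 discusses earlier work, and Section 5 compares the available guarantees.

## 2 Theoretical approach

### 2.1 Framework

We observe
$$Y_t=\mu^\star_t+\varepsilon_t,\qquad t=1,\dots,n,$$
where $n\ge2$, the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma$ is known. Let $K(\mu)=\#\{t:\mu_{t+1}\ne\mu_t\}$ and $\Theta_K=\{\mu:K(\mu)\le K\}$. The norm $\|\cdot\|$ is Euclidean, a prime on a matrix denotes its transpose, and $\xi$ denotes a standard Gaussian vector. We study
$$\hat\mu=\operatorname*{Arg\,min}_{\mu}\Big\{\tfrac12\|Y-\mu\|^2+\sigma\,\Omega(\mu)\Big\}.\tag{1}$$
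The penalty $\Omega$ depends on a small $\delta\in(0,1)$ and a large integer $b$. We put
$$\alpha=2+\delta,\qquad L=\log b,\qquad c=L^{3/4}.$$

**Tree coordinates.** Let $N$ be the smallest power of $b$ with $N\ge bn$. The $b$-adic intervals of $\{1,\dots,N\}$ form a tree whose leaves are the singletons. An internal node $I$ has children $I_1,\dots,I_b$. For $z\in\mathbb R^N$, let $\bar z_I$ be its mean on $I$ and
$$z^I=\big(|I_j|^{1/2}(\bar z_{I_j}-\bar z_I)\big)_{j\le b}\in H:=\Big\{u\in\mathbb R^b:\sum_ju_j=0\Big\}.$$
The map $z\mapsto(\sqrt N\bar z,(z^I)_I)$ is an isometry. In particular the $\xi^I$ are independent standard Gaussian vectors of $H$.

**Statistics at a node.** For $u\in H$ and $0<l<b$ let
$$s_l(u)=D_l^{-1/2}\sum_{k\le l}u_k,\qquad D_l=l(b-l)/b,$$
and put $s_0=s_b=0$. Let $V_j\subset H$ be the space of vectors that are constant to the left of $j$ and constant to the right of $j$. It has dimension at most two. Let $P_j$ be the orthogonal projector onto $V_j$. For $l\in\{j-1,j\}$ we have $\|P_ju\|^2=s_l(u)^2+q_{j,l}(u)^2$, where
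$$q_{j,j}(u)=\sqrt{\tfrac{j-1}{j}}\Big(u_j-\operatorname*{mean}_{k<j}u_k\Big),\qquad q_{j,j-1}(u)=\sqrt{\tfrac{b-j}{b-j+1}}\Big(u_j-\operatorname*{mean}_{k>j}u_k\Big),$$
with $q_{1,1}=q_{b,b-1}=0$. Finally, let $d_j=\min(j,b+1-j)$ and
$$g_j(\rho)=c+\rho+2\alpha\log\big(1+\sqrt{d_j}\,\min(\rho,1)\big),\qquad\rho\ge0 .$$

**The penalty.** We attach a *budget* $a_I\ge0$ to each node. At each internal node $I$ we require, for all $j\le b$ and $l\in\{j-1,j\}$,
$$\rho:=a_I+c-s_l(z^I)^2\ge0,\qquad q_{j,l}(z^I)^2+a_{I_j}\le g_j(\rho),\tag{2}$$
and we also require
$$\|z^I\|^2+\sum_ja_{I_j}\le a_I+b^2.\tag{3}$$
Let $\mathcal B$ be the set of $z$ with mean zero for which such budgets exist with budget $0$ at the root. Each $g_j$ is concave and increasing, so $\mathcal B$ is convex. It is also compact and symmetric.

Let $U:\mathbb R^n\to\mathbb R^N$ repeat each coordinate $\lfloor N/n\rfloor$ or $\lfloor N/n\rfloor+1$ times, in a fixed way, and divide the result by $\lfloor N/n\rfloor^{1/2}$. We define the seminorms
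$$\Omega_N(\mu)=\max_{z\in\mathcal B}\langle z,\mu\rangle\quad(\mu\in\mathbb R^N),\qquad\Omega(\mu)=\Omega_N(U\mu)\quad(\mu\in\mathbb R^n).$$

The idea behind (2) is the following. If the statistics $s_l$ at the ends of a child stay well below the barrier $\sqrt{a_I+c}$, that child may receive an extra budget of up to about $2\log b$. This budget absorbs the largest noise values, and it is later paid for as bias. If the barrier is touched, the child receives almost nothing extra, but the noise on its two sides must be kept from crossing the barrier, which costs $\log b$.

The shape of $g_j$ prevents these two costs from adding up. Moreover, an isolated change-point essentially always touches the barrier. So each level of the tree costs about $\log b$ per change-point at most.

### 2.2 Main results

Our main result bounds the distance from the noise to the subdifferentials of $\Omega$, and hence the risk of (1).

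**Theorem 1.** *Let $\eta\in(0,1)$ and $\delta=\eta/16$. There are $b$ and $C_\eta\ge2$, depending only on $\eta$, such that for all $n$ and all $\mu\in\mathbb R^n$,*
$$\mathbb E\operatorname{dist}^2\big(\xi,\partial\Omega(\mu)\big)\le\Gamma(K(\mu)),\qquad\Gamma(K):=(1+\eta)K\log\frac nK+C_\eta(K+1),\tag{4}$$
*with $\Gamma(0)=C_\eta$. Consequently, for every $\mu^\star\in\mathbb R^n$,*
$$\mathbb E\|\hat\mu-\mu^\star\|^2\le\min_{\mu\in\mathbb R^n}\Big\{\|\mu-\mu^\star\|^2+\sigma^2\,\Gamma(K(\mu))\Big\}.\tag{5}$$

*Proof.* We have $Y-\hat\mu\in\sigma\partial\Omega(\hat\mu)$. For $z\in\partial\Omega(\mu)$, monotonicity of the subdifferential gives $\langle\hat\mu-\mu^\star,\hat\mu-\mu\rangle\le\langle\varepsilon-\sigma z,\hat\mu-\mu\rangle$. Therefore
$$\|\hat\mu-\mu^\star\|^2\le\|\mu-\mu^\star\|^2+\|\varepsilon-\sigma z\|^2,$$
so (4) implies (5).

In the rest of the proof, $C$ denotes constants that depend only on $\delta$, and $b$ is large enough in terms of $\delta$. We shall prove that, for $\mu\in\mathbb R^N$ with $K$ change-points,
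$$\mathbb E\operatorname{dist}^2\big(\xi,\partial\Omega_N(\mu)\big)\le(1+14\delta)K\log(N/K)+Cb^2K+5.\tag{6}$$
This is enough. The matrix $U'U$ is diagonal with entries in $[1,1+1/b]$, so $U'\xi$ has the law of a standard Gaussian vector plus an independent centered vector. Also $\partial\Omega(\mu)=U'\partial\Omega_N(U\mu)$. By Jensen's inequality, the left side of (4) is at most $1+1/b$ times the left side of (6) at $U\mu$. Since $K(U\mu)=K(\mu)$ and $N<b^2n$, (4) follows.

A $1$-Lipschitz function $F\ge0$ of a standard Gaussian vector has variance at most one. By Chebyshev's inequality,
$$\mathbb P(F\le x)\ge\tfrac12\quad\Longrightarrow\quad\mathbb EF^2\le(x+2)^2.\tag{7}$$

**Step 1: the budget needed by pure noise.** The constraints at a node remain true if its budget is raised or the budgets of its children are lowered. Let $\Phi_I$ be the least budget at $I$ with which $z=\xi$ can satisfy all constraints in the subtree rooted at $I$. We show by induction that
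$$\mathbb Ee^{\Phi_I/\alpha}\le2,\qquad\mathbb P(\Phi_I=0)\ge\tfrac12.\tag{8}$$
At a leaf, $\Phi_I=0$. For $\rho\ge1$ we have $g_j(\rho)\ge\rho+\alpha\log d_j$. Hence at an internal node $\Phi_I\le\max(0,\Psi)$, where $\Psi$ is the largest of
$$\max_ls_l(\xi^I)^2+1-c,\qquad\max_j\big\{\|P_j\xi^I\|^2+\Phi_{I_j}-\alpha\log d_j\big\}-c,\qquad\|\xi^I\|^2+\sum_j\Phi_{I_j}-b^2 .$$

Put $\theta_l=l/(b-l)$. Comparing covariances shows that $(s_l(\xi^I))_{0<l<b}$ has the law of $(Z(\theta_l)/\sqrt{\theta_l})_l$, where $Z$ is a Brownian motion. Cover $[1/b,b]$ by $CL$ intervals whose endpoints have ratio $1+\delta/4$. Since $(1+\delta/4)/\alpha<1/2$, the bound $\mathbb P(\sup_{[0,\theta]}|Z|>x\sqrt\theta)\le2e^{-x^2/2}$ gives $\mathbb E\max_le^{s_l(\xi^I)^2/\alpha}\le CL$.

The variables $\xi^I,\Phi_{I_1},\dots,\Phi_{I_b}$ are independent, $\alpha>2$, and $\sum_j1/d_j\le CL$. Thus
$$\mathbb Ee^{\Psi/\alpha}\le CLe^{-c/\alpha}+C^be^{-b^2/\alpha}\le\tfrac12,$$
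which proves (8). By (7), the noise in any subtree is at mean squared distance at most $4$ from the values that are feasible with budget zero.

**Step 2: reduction to single nodes.** Fix $\mu\in\mathbb R^N$ with $K$ change-points. If $K=0$, then $\partial\Omega_N(\mu)=\mathcal B$ and Step 1 gives (6). So assume $K\ge1$.

Let $k_I$ be the number of change-points $t$ with $t,t+1\in I$. Call $I$ *active* if $k_I\ge1$. An active node is *simple* if $k_{I_i}=k_I$ for one of its children $I_i$, and *splitting* otherwise. At a splitting node, either a change-point lies between two children, or two consecutive change-points pass to different children. Each change-point, and each consecutive pair, does this at most once. So there are at most $2K$ splitting nodes.

Fix $z\in\mathcal B$ maximizing $\langle z,\mu\rangle$, together with its budgets $(a_I)$. The *cell* of an active node $I$ consists of $I$ and the subtrees of its inactive children. The cells partition the internal nodes. Let $\mathcal C_I$ be the set of values $\tilde z$ on the cell such that:

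- $\langle\tilde z^I,\mu^I\rangle=\langle z^I,\mu^I\rangle$;
- the constraints in the cell can be met without changing the budgets of $I$ or of its active children.

Choose an element of each $\mathcal C_I$ and take mean zero. This gives a point of $\mathcal B$. It is again a maximizer, because $\mu^J=0$ at inactive nodes $J$. Hence
$$\mathbb E\operatorname{dist}^2\big(\xi,\partial\Omega_N(\mu)\big)\le1+\sum_{I\text{ active}}R_I,\qquad R_I:=\mathbb E\operatorname{dist}^2(\xi|_{\text{cell of }I},\mathcal C_I).\tag{9}$$

At a splitting node put $E_I=\|z^I\|^2$. Keeping $z^I$ and giving budget zero to the inactive children shows that
$$R_I\le E_I+5b.\tag{10}$$

At a simple node with active child $I_i$ we have $\mu^I\in V_i$. We put
$$p=P_iz^I,\qquad E_I=\|p\|^2,\qquad\Lambda=a_I+c,$$
$$\rho_I=\Lambda-\max_{l\in\{i-1,i\}}s_l(p)^2\ge0,\qquad\ell_I=\big(1+\sqrt{d_i}\min(\rho_I,1)\big)^2\in[1,4b].$$
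By (2), $E_I+a_{I_i}\le a_I+2c+\alpha\log\ell_I$. In the same way, at every internal node $J$ and for every $j$,
$$\|P_jz^J\|^2+a_{J_j}\le a_J+4L.\tag{11}$$
We sum over the active nodes, using (3) at the splitting ones. The budgets telescope, and we get
$$E:=\sum_{I\text{ active}}E_I\le\sum_{I\text{ simple}}(2c+\alpha\log\ell_I)+2Kb^2.\tag{12}$$

**Step 3: the cost of a simple node.** We claim that
$$R_I\le E_I+\log(b/\ell_I)+\log(1+E_I)+c.\tag{13}$$

We leave the noise unchanged in the subtrees of the inactive children, and give them the budgets $\Phi_j:=\Phi_{I_j}$. At $I$ we take $\tilde z^I=p+w$, where $w_i=0$ and $w$ sums to zero on each side of $i$. Then $P_iw=0$, so the scalar product with $\mu^I$ and the constraints (2) for $j=i$ are preserved. The constraints (2) for $j<i$ do not depend on the right part of $w$, and conversely.

Write $\xi^I=\zeta-\bar\zeta\mathbf 1$ with $\zeta$ standard Gaussian in $\mathbb R^b$. We describe the left side, the right side being its mirror image. After a deterministic change of sign of $p$, $\zeta$ and $w$, we may assume that $S:=s_{i-1}(p)\ge0$.

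*Construction of $w$.* Put
$$\gamma=L^{1/8},\qquad h=\frac{\sqrt{d_i}\min(\rho_I,1)}{14\sqrt{1+E_I}},\qquad m=1+\Big\lfloor\frac{h^2}{6L}\Big\rfloor .$$
Then $m\le b$ and
$$\ell_I\le C(1+E_I)Lm.\tag{14}$$
Set $w_j=0$ when $1\le i-j\le4$. Let $M=\max(i-5,0)$, and let $x_t=\zeta_{i-4-t}$ for $1\le t\le M$.

Let $\pi$ be the projection of $-x$ onto the cone generated by the indicators of the sets $\{1,\dots,km\}$, $km\le M$. This cone is isometric to $\{u_1\ge\dots\ge u_{\lfloor M/m\rfloor}\ge0\}$. The projection of a standard Gaussian vector onto $\{u_1\ge\dots\ge u_k\ge0\}$ has mean squared norm $\frac12\sum_{j\le k}1/j$ [1, Section 3]. Thus
$$\mathbb E\|\pi\|^2\le\tfrac12\big(1+\log(b/m)\big).$$
We define
$$w_{i-4-t}=v_t:=x_t+\pi_t+\frac{\sqrt t-\sqrt{t-1}}{L}-\omega\,\mathbf 1\{t>M/2\},$$
where $\omega$ is chosen so that $\sum_tv_t=0$.

*A good event.* Let $\mathcal E$ be the event that the following hold on both sides of $i$.

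1. For every $t$, the sum of the first $t$ entries of $x$ and the sum of its last $t$ entries are at most $\gamma\sqrt t$ in absolute value.
2. Every sum of $t$ consecutive entries of $x$ is at most $\sqrt{6tL}$ in absolute value.
3. For all $j\ne i$, $\ \zeta_j^2+\Phi_j\le\alpha\log\min(|i-j|,d_j)+\gamma^2$.
4. The two vectors $\pi$ together have norm at most $\sqrt{1+\log(b/m)}+2$.

Item 1 fails with probability at most $CLe^{-\gamma^2/4}$, by the maximal inequality on dyadic ranges. Item 2 fails with probability at most $C/b$, by a union bound. Item 3 fails with probability at most $CLe^{-\gamma^2/\alpha}$, by (8) and Markov's inequality. Item 4 fails with probability at most $1/4$, by Chebyshev's inequality. Hence $\mathbb P(\mathcal E)\ge1/2$. We now work on $\mathcal E$.

*Size of $w$.* Let $X_t,\Pi_t,W_t$ be the partial sums of $x,\pi,v$. The optimality conditions for $\pi$ say that $X_t+\Pi_t\ge0$ at multiples of $m$, with equality when $\pi_t>\pi_{t+1}$ (where $\pi_{M+1}=0$). The sequence $\Pi$ starts at $0$, is linear between these points of equality, and is constant after the last one. Item 1 and the concavity of the square root then give $\Pi_t\le\gamma\sqrt t$. It follows that $|\omega|\le6\gamma/\sqrt M$.

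The second and third terms of $v_t$ are nonnegative and nonincreasing in $t$, so their last $k$ entries sum to no more than their first $k$. Summing $v$ from either end, we obtain
$$|W_t|\le9\gamma\sqrt{\min(t,M-t)},\qquad|v_t-x_t|\le8\gamma.$$
Apply item 2 to the fewer than $m$ entries after the last multiple of $m$ not exceeding $t$. This gives $X_t+\Pi_t\ge-h$, so
$$W_t\ge\sqrt t/L-h\qquad(t\le M/2).\tag{15}$$
For $l\le M$ we have $\sum_{k\le l}w_k=-W_{M-l}$ and $\min(l,M-l)\le\min(l,b-l)\le2D_l$. Therefore, for $j\le M$ and $l\in\{j-1,j\}$,
$$|s_l(w)|\le13\gamma,\qquad|q_{j,l}(w)|\le|\zeta_j|+17\gamma.\tag{16}$$

*The four nearest children.* The vector $p$ is constant to the left of $i$. So for $l<i$ and $j<i$,
$$s_l(p)=S\sqrt{\theta_l/\theta_{i-1}},\qquad q_{j,j}(p)=0,\qquad q_{j,j-1}(p)^2=s_j(p)^2-s_{j-1}(p)^2.$$
Write $r=i-j$. Since $l\mapsto\theta_l$ is convex and $S^2\le\Lambda$,
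$$\Lambda-s_l(p)^2\ge r\,q_{j,l}(p)^2,\qquad l\in\{j-1,j\}.\tag{17}$$
If $r\le4$, then $P_jw=0$ and $\Phi_j\le c$. So (17) gives (2) for these children.

*The other children.* Let $r\ge5$, $l\in\{j-1,j\}$ and $t=M-l\ge r-5$. Put $y=\min(1,\sqrt{t/D_l}/L)$, with $y=1$ if $l=0$. We first show that
$$\sqrt\Lambda-|s_l(p+w)|\ge\tfrac12\big(\sqrt\Lambda-s_l(p)\big)+y.\tag{18}$$
If $s_l(p)\le0.9\sqrt\Lambda$, this follows from (16), because $\sqrt\Lambda\ge\sqrt c=\gamma^3$.

Otherwise $l/(i-1)\ge\theta_l/\theta_{i-1}>0.81$. Then $t\le M/2$ and $D_l\ge0.81D_{i-1}\ge d_i/5$. Also $\sqrt\Lambda+S\le3S\le3\sqrt{E_I}$, and so
$$\frac h{\sqrt{D_l}}\le\frac{\rho_I}{6\sqrt{E_I}}\le\frac{\sqrt\Lambda-S}2\le\frac{\sqrt\Lambda-s_l(p)}2.$$
By (16) and (15), $0\le s_l(p+w)\le s_l(p)+h/\sqrt{D_l}-y$. This proves (18).

Multiplying (18) by $\sqrt\Lambda\ge1$ and using (17), we get
$$\rho:=\Lambda-s_l(p+w)^2\ge\tfrac14\big(\Lambda-s_l(p)^2\big)+y\ge\tfrac r4\,q_{j,l}(p)^2+y.$$
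By the Cauchy–Schwarz inequality,
$$q_{j,l}(p+w)^2\le\tfrac r4\,q_{j,l}(p)^2+\big(1+\tfrac4{r-4}\big)q_{j,l}(w)^2.$$
Item 3 and (16) give $q_{j,l}(w)^2\le\zeta_j^2+C\gamma\sqrt L$ and $q_{j,l}(w)^2/(r-4)\le C\gamma^2$. Hence
$$q_{j,l}(p+w)^2+\Phi_j\le\rho+\alpha\log\min(r,d_j)+C\gamma\sqrt L.$$
On the other hand $D_l\le d_j$, so $1+\sqrt{d_j}\,y\ge\sqrt{\min(r,d_j)}/(3L)$. Thus
$$g_j(\rho)\ge\rho+\alpha\log\min(r,d_j)+c-2\alpha\log(3L).$$
Since $\gamma\sqrt L=L^{5/8}=o(c)$, constraint (2) holds.

*Constraint (3).* By (11) and item 3,
$$\|p\|^2+a_{I_i}+\|w\|^2+\sum_{j\ne i}\Phi_j\le a_I+4L+CbL\le a_I+b^2.$$

*The cost.* Let $\mathcal W$ be the set of pairs made of a vector $w\in H$ orthogonal to $V_i$ and values on the inactive subtrees, such that $p+w$ and these values form an element of $\mathcal C_I$. This set is deterministic. Let $F$ be the distance to $\mathcal W$ from the pair made of $\xi^I-P_i\xi^I$ and the noise on those subtrees. Then $R_I\le E_I+2+\mathbb EF^2$.

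The vector $\xi^I-P_i\xi^I$ is the projection of $(\zeta_j\mathbf 1\{j\ne i\})_j$ onto a subspace containing $w$. So on $\mathcal E$,
$$F\le\Big(\sum_{j\ne i}(\zeta_j-w_j)^2\Big)^{1/2}\le\sqrt{1+\log(b/m)}+C\gamma.$$
By (7), $\mathbb EF^2\le\log(b/m)+C\gamma\sqrt L$. Together with (14), this proves (13).

**Step 4: an isolated change-point leaves almost no slack.** We claim that
$$\ell_I\le C(1+E_I)L\qquad\text{if $I$ is simple and }k_I=1.\tag{19}$$
We may assume $d_i\ge2$. Rescale $\mu$ so that the jump in $I$ has magnitude $|I_i|^{-1/2}$. The values of $\mu^I$ on the two sides of $i$ then differ by one, and $\mu^I_i$ lies between them. Hence $\|\mu^I\|^2\ge(d_i-1)/2$ and $|q_{i,l}(\mu^I)|\le1$.

The active nodes below $I$ form a chain $I_i=J^{(0)}\supset J^{(1)}\supset\cdots$. At $J^{(k)}$, the coefficient of $\mu$ has norm at most $b^{-k/2}$ and lies in some $V_j$. Applying (11) along the chain gives $\|P_jz^{J^{(k)}}\|^2\le a_{I_i}+4(k+1)L$. So the chain contributes at most $C\sqrt{a_{I_i}+L}$ to $\langle z,\mu\rangle$.

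Let $l$ attain the maximum in the definition of $\rho_I$. By (2), $q_{i,l}(p)^2+a_{I_i}\le\rho_I+4L$. So $I$ and its descendants contribute at most
$$|s_l(p)|\,\|\mu^I\|+C\sqrt{\rho_I+L}.$$
Now replace $z^I$ by $\sqrt\Lambda\,\mu^I/\|\mu^I\|$, and set all coefficients and budgets strictly below $I$ to zero. Constraints (2) and (3) still hold, since $s_k^2+q_{j,k}^2\le\Lambda\le a_I+b^2$ at $I$. The contribution becomes $\sqrt\Lambda\|\mu^I\|$. As $z$ is a maximizer,
$$\big(\sqrt\Lambda-|s_l(p)|\big)\|\mu^I\|\le C\sqrt{\rho_I+L}.$$
We have $\sqrt\Lambda-|s_l(p)|\ge\rho_I/(2\sqrt\Lambda)$ and $\Lambda\le E_I+\rho_I$. Hence
$$(d_i-1)\rho_I^2\le C(E_I+\rho_I)(\rho_I+L).$$
Dividing by $\max(1,\rho_I)^2$ gives (19).

**Step 5: summation.** Let $n_1$ and $n_2$ be the numbers of simple nodes with $k_I=1$ and with $k_I\ge2$. Put $T=n_1+2n_2$ and $Q=\sum_{I\text{ simple}}\log\ell_I$. Using $\log(1+x)\le\delta x+\log(1/\delta)$, (19), $\ell_I\le4b$ and (12), we have
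$$Q\le n_2L+\delta E+cT,\qquad E\le(2+\delta)Q+2cT+2Kb^2,\qquad E\le4LT+2Kb^2.$$
Therefore, by (10) and (13),
$$\begin{aligned}\sum_IR_I&\le E-Q+(n_1+n_2)L+\delta E+2cT+10Kb\\&\le(1+\delta)Q+(n_1+n_2)L+\delta E+4cT+12Kb^2\\&\le(1+\delta)LT+3\delta E+6cT+12Kb^2\\&\le(1+14\delta)LT+18Kb^2.\end{aligned}$$
The nodes at depth $k$ contribute at most $\min(2b^k,K)$ to $T$. Thus $T\le K\log(N/K)/L+4K$. With (9), this proves (6). $\square$

In the next two results, $K=K_n\ge1$ satisfies $K/n\to0$, and $R=K\log(n/K)$. We call the sequence $K$ *regular* if it is even or tends to infinity, so that $2\lfloor K/2\rfloor\sim K$. The first result shows that the constant in Theorem 1 cannot be lowered.

**Proposition 2.** *Given any $K_{\max}=o(n)$, one can choose $\eta=\eta_n$ so that, uniformly in $1\le K\le K_{\max}$,*
$$\sup_{\mu^\star\in\Theta_K}\mathbb E\|\hat\mu-\mu^\star\|^2\le(1+o(1))\,\sigma^2R.$$
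*For regular $K$, every estimator has worst-case risk at least $(1-o(1))\sigma^2R$ on $\Theta_K$.*

*Proof.* Let $\eta_n\to0$ so slowly that $C_{\eta_n}=o(\log(n/K_{\max}))$. Since $\Gamma$ is nondecreasing on $[0,n]$, the upper bound follows from (5).

The set $\Theta_K$ contains all vectors with at most $k=\lfloor K/2\rfloor$ nonzero entries. When $k/n\to0$, the minimax risk over these vectors is $(1+o(1))2\sigma^2k\log(n/k)$ [14, Theorem 8.20]. $\square$

We turn to indirect observations $Y=X\mu^\star+\varepsilon$. Here $X$ is an $m\times n$ matrix with i.i.d. $\mathcal N(0,1)$ entries, and $\varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $X$. The same penalty attains the optimal constants in this model.

**Proposition 3.** *Fix $\eta\in(0,1)$. The following hold with probability tending to one, uniformly in $\mu^\star\in\Theta_K$.*

*(a) If $\sigma=0$ and $m\ge(1+2\eta)R$, then $\mu^\star$ is the unique minimizer of $\Omega$ subject to $X\mu=Y$.*

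*(b) If $\sigma>0$, $R=o(m)$ and $\lambda=(1+\eta)\sigma\sqrt m$, then every minimizer $\tilde\mu$ of $\frac12\|Y-X\mu\|^2+\lambda\Omega(\mu)$ satisfies*
$$\|\tilde\mu-\mu^\star\|^2\le(1+\eta)^4\sigma^2R/m.$$

*Both statements are sharp for regular $K$. If $m\le(1-\eta)R$, then for every convex $f:\mathbb R^n\to\mathbb R$ used in place of $\Omega$, recovery in (a) fails with probability tending to one at some $\mu^\star\in\Theta_K$. If $K\log n=o(m)$, then every estimator has squared error above $(1-\eta)\sigma^2R/m$ with probability tending to one at some $\mu^\star\in\Theta_K$.*

*Proof.* (a) Recovery succeeds if and only if $\ker X$ meets the descent cone of the penalty at $\mu^\star$ only at $0$. Let $d$ be the statistical dimension of a convex cone, that is, the mean squared distance from $\xi$ to its polar. By [1, Section 7], a nontrivial intersection has probability at most $P$ if $m\ge d+x$, and at least $1-P$ if $m\le d-x$, where $P=4\exp(-x^2/(8(d+x)))$. The polar of the descent cone contains $\partial\Omega(\mu^\star)$. So $d\le\Gamma(K)=(1+\eta+o(1))R$, and (a) follows because $R\to\infty$.

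For the converse, take $k=\lfloor K/2\rfloor$ disjoint blocks of length $M=\lfloor n/k\rfloor$. Consider the vectors with one entry equal to $1$ in each block and zeros elsewhere, and let $\mu^\star$ maximize $f$ among them. Its descent cone contains the product over blocks of the cones generated by the $e_t-e_{t_0}$. Here $(e_t)$ is the canonical basis and $t_0$ is the position of the $1$ in the block.

Fix $j$. In one block, let $u$ be the average of $e_t-e_{t_0}$ over the $j$ indices $t\ne t_0$ with largest $\xi_t$. Then $\|u\|^2=1+1/j$ and $\mathbb E\langle\xi,u\rangle\sim\sqrt{2\log M}$. As $j$ is arbitrary, $d\ge(1-o(1))2k\log M\sim R$.

(b) Let $h=\tilde\mu-\mu^\star$ and
$$\psi(u)=\max_{z\in\partial\Omega(\mu^\star)}\langle z,u\rangle,\qquad F(v)=\operatorname{dist}(v,\partial\Omega(\mu^\star)).$$
Then $\langle v,u\rangle\le\psi(u)+F(v)\|u\|$ for all $u,v$. The vector $\xi=X'\varepsilon/\|\varepsilon\|$ is standard Gaussian, and $t=\|\varepsilon\|/\lambda$ tends to $1/(1+\eta)$ in probability.

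Put $G=\sqrt{(1+2\eta)R}$. By (4) and Jensen's inequality, $F(0)\le\mathbb EF(\xi)\le G$ for large $n$. Since $F(\xi)$ has variance at most one, (4) also gives $F(\xi)\le G$ with probability tending to one. Monotonicity of the subdifferential then yields
$$0\le\|Xh\|^2/\lambda\le t\langle\xi,h\rangle-\psi(h)\le tG\|h\|-(1-t)\psi(h)\le G\|h\|.$$
In particular $\psi(h)\le2G\|h\|/\eta$ with probability tending to one.

The set $\mathcal T=\{u:\|u\|=1,\ \psi(u)\le2G/\eta\}$ is deterministic. Its Gaussian width $w=\mathbb E\sup_{u\in\mathcal T}\langle\xi,u\rangle$ is at most $2G/\eta+G=o(\sqrt m)$. Gordon's inequality [11] states that $\inf_{\mathcal T}\|Xu\|\ge\sqrt{m-1}-w-x$ with probability at least $1-e^{-x^2/2}$. Hence $(1-o(1))m\|h\|\le\lambda G$, which gives (b).

For the converse, assume $k/n\to0$ and $k\log n=o(m)$. By [19, Theorem 1.3], for each $\epsilon>0$, every estimator has squared error above $(1-\epsilon)2\sigma^2k\log(n/k)/m$ with probability tending to one at some $k$-sparse vector. Take $k=\lfloor K/2\rfloor$. $\square$

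We return to direct observations. The estimator (1) catches each change-point under a condition that involves only its two neighbouring segments.

**Proposition 4.** *There is a constant $A$ depending only on $\eta$ such that the following holds with probability at least $1-2/n$. Let $\tau$ be any change-point of $\mu^\star$, let $\Delta$ be its jump, and let $r=\lceil A\sigma^2\log n/\Delta^2\rceil$. If both segments adjacent to $\tau$ have length at least $r$, then $\hat\mu$ has a change-point at distance less than $r$ from $\tau$.*

*Proof.* We have $Y-\hat\mu=\sigma U'z$ with $z\in\mathcal B$. By (3), $\|z^I\|^2\le b^2\log_bN$ at every node. The indicator of an interval $J\subset\{1,\dots,N\}$ has at most two nonzero coefficients at each depth, and
$$\|(\mathbf 1_J)^I\|\le\min\big(\sqrt{|I|},\ |J|\sqrt{b/|I|}\big).$$
These norms sum to at most a constant depending on $b$ times $\sqrt{|J|}$. So the sum of $Y-\hat\mu$ over any interval of length $r$ is at most $A_1\sigma\sqrt{r\log n}$ in absolute value, with $A_1$ depending only on $b$.

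With probability at least $1-2/n$, the same bound holds for $\varepsilon$ on all intervals, with $\sqrt6$ in place of $A_1$. If $\hat\mu$ is constant on $(\tau-r,\tau+r]$, comparing the two halves of this interval gives $|\Delta|\le2(A_1+\sqrt6)\sigma\sqrt{\log n/r}$. This is impossible when $A>4(A_1+\sqrt6)^2$. $\square$

It was observed in [13] that the Lasso also returns irrelevant change-points. Our last result shows that every accurate convex penalty does so, even on well-separated signals.

**Proposition 5.** *Let $f$ be a proper closed convex function and let $\tilde\mu$ minimize $\frac12\|Y-\mu\|^2+f(\mu)$. Let $n\ge6K$ and $\Delta\ge\sigma$. Take $K$ consecutive blocks of length $\lfloor n/K\rfloor$. Draw $\mu^\star$, starting at level $0$, by placing one jump of size $\Delta$ in each block, independently and uniformly among $W=\lfloor n/(3K)\rfloor$ consecutive central positions. Then, for an absolute constant $c_0>0$,*
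$$\mathbb E\big[K(\tilde\mu)+K\big]\cdot\mathbb E\|\tilde\mu-\mu^\star\|^2\ge c_0\,\sigma^2K^2\log^2(n/K).$$

*Proof.* Let $\sigma=1$ and $e=\tilde\mu-\mu^\star$. Call two signals $\mu,\nu$ neighbours if they differ by moving one change-point a distance $2^j\le W/2$. Then $\nu=\mu+Au$ with $A\ge1$, where $\pm u$ is the indicator of the interval between the two positions, normalized to have norm one.

The map $y\mapsto y-\tilde\mu(y)$ is monotone. Fix the part $\varepsilon_\perp$ of the noise orthogonal to $u$. Then $\varphi(x)=\langle y-\tilde\mu(y),u\rangle$, taken at $y=\mu+\varepsilon_\perp+xu$, is nondecreasing.

Under $\mu$ with noise $\varepsilon_\perp+xu$, we have $\langle e,u\rangle=x-\varphi(x)$. Under $\nu$ with noise $\varepsilon_\perp-xu$, we have $\langle e,u\rangle=-x-\varphi(A-x)$. For $0\le x\le1/2$ these differ by at least $2x$. Hence $\mathbb E_\mu|\langle e,u\rangle|+\mathbb E_\nu|\langle e,u\rangle|\ge2c_1$ for an absolute constant $c_1>0$. Every signal has at least $K\lfloor\log_2W\rfloor$ neighbours. Summing over the directions $u$ of the neighbours of $\mu^\star$, we get
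$$\mathbb E\sum_u|\langle e,u\rangle|\ge c_1K\lfloor\log_2W\rfloor.$$

Now cut $\{1,\dots,n\}$ at the block ends and at the change-points of $\tilde\mu$ and $\mu^\star$. This gives at most $K(\tilde\mu)+3K$ intervals $J$, and $e$ is constant on each. The normalized indicator $\phi_J$ of each satisfies
$$\sum_u|\langle\phi_J,u\rangle|\le\sum_{j\ge0}\frac{\min(|J|,2^j)}{\sqrt{|J|2^j}}\le7.$$
So $\sum_u|\langle e,u\rangle|\le7\sqrt{K(\tilde\mu)+3K}\,\|e\|$. The Cauchy–Schwarz inequality concludes the proof. $\square$

## 3 Practical approach

**Estimation by projection.** By duality, $Y-\hat\mu$ is the projection of $Y$ onto $\sigma U'\mathcal B$. Take as variables the entries of $z$, their means on the nodes, the partial sums of each $z^I$, and the budgets. Then (2) and (3) can be written with linear, second-order cone and exponential cone constraints, of total size $O(N)$. For fixed $\eta$ this is $O(n)$, and interior-point methods solve the problem to any given accuracy in polynomial time.

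**Post-selection.** The change-points of $\hat\mu$ form a set of candidates, which is covered by Proposition 4. By Proposition 5, when $n/K\to\infty$, any convex penalty with risk $O(\sigma^2K\log(n/K))$ returns on average at least of order $K\log(n/K)$ candidates. So if a list of about $K$ locations is wanted, a second step such as the reduced DP of [13] cannot be avoided by improving the penalty. No second step is needed to estimate the signal.

---

**Algorithm**

**Input**

- Observations $Y\in\mathbb R^n$ and noise level $\sigma$
- Tolerance $\eta$, which fixes $\delta$ and $b$

**Processing**

1. Minimize $\|Y-\sigma U'z\|^2$ over $z$ of mean zero and nonnegative budgets, subject to (2), (3) and budget zero at the root.
2. Set $\hat\mu=Y-\sigma U'z$.

**Output** The estimate $\hat\mu$ and the candidate set $\{t:\hat\mu_{t+1}\ne\hat\mu_t\}$.

---

## 4 Discussion

In our normalization, the error bound of [13] for the Lasso is of order $\sigma\beta_{\max}K\sqrt{n\log n}$, where $\beta_{\max}$ bounds the jumps. Fast rates were obtained under spacing conditions in [5], [16] and [12]. Fan and Guan [8] proved that such conditions cannot be removed for that penalty. Screening results in the spirit of Proposition 4, with guarantees that depend on the smallest spacing in the whole signal, are given in [16]. For noiseless Gaussian measurements, total variation needs of order $\sqrt{Kn}$ observations in the worst case [3], while $O(K\log^2n)$ suffice for well-separated jumps [10].

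For criteria that count the change-points, oracle inequalities of the right order are due to [2] and [15]; see also [8]. The minimax rates for all $K$ are collected in [9]. These results hold up to multiplicative constants. Inequality (5) has constant one on the approximation term and an asymptotically optimal constant on the remainder.

The closest result in spirit is that of Su and Candès [19], who showed that SLOPE is adaptive and exactly minimax for sparse vectors. Our lower bounds for arbitrary estimators come from that setting, and Propositions 2 and 3(b) are the change-point counterparts of their theorems. The upper bound needs a different construction, because steps at neighbouring locations are almost collinear. A convex penalty then pays both for searching over locations and for blurring each jump, and Steps 3 and 4 keep the sum of these costs at the minimax level. Such optimality is not automatic: in other regression regimes, convex penalties are provably suboptimal [4].

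Several ingredients come from earlier work. Measuring a penalty by the distance from the noise to its subdifferential follows [1] and [18]. The use of tree-structured Haar coefficients for piecewise constant signals goes back at least to [6]. Constraint (3) alone describes the dual ball of a latent group norm over rooted subtrees, of the kind studied in [17]. Letting thresholds grow towards fine scales is the calibration idea of [7]. To our knowledge, constraint (2), which ties this growth to the slack of the cumulative sums, and its analysis are new.

## 5 Comparison with other methods

Table 1 compares theoretical guarantees for regular $K=o(n)$, with $R=K\log(n/K)$. We report no experiments.

Table 1: Worst-case guarantees for signals with $K$ change-points

| Method | Convex | Risk in white noise | Gaussian measurements for exact recovery |
|---|---|---|---|
| Lasso on jumps [8, 3] | yes | $\gtrsim\sigma^2\sqrt{Kn}/\log^5n$ | $\gtrsim\sqrt{Kn}$ |
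| Lasso on jumps, well-separated signals only [12, 10] | yes | $O(\sigma^2R)$ | $O(K\log^2n)$ |
| Penalized least squares by DP [2, 15] | no | $O(\sigma^2R)$ | DP does not apply |
| Penalty $\Omega$ | yes | $(1+\eta+o(1))\sigma^2R$ | $(1+2\eta)R$ |
| Lower bounds | | $(1-o(1))\sigma^2R$ for all estimators | $(1-o(1))R$ for all convex penalties |

## 6 Conclusion and prospects

A convex penalty of linear size can replace the count of change-points with no first-order loss in worst-case risk. It needs neither the number of change-points nor any condition on their spacing, and it keeps its optimality under a Gaussian design.

The result has limits. The noise is Gaussian with known variance. The proof needs a very large $b$, so $C_\eta$ is large and the optimality is asymptotic. We do not claim minimaxity for fixed odd $K$; for $K=1$ the minimax risk is only of order $\sigma^2\log\log n$ [9]. It remains open to find a penalty with the same leading constant and moderate lower-order terms.
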